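# THE APPARENT ERROR CAN BE PESSIMISTIC: NEGATIVE EXCESS ERROR IN SCREENED FORWARD LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a prediction rule do better on the $n$ patients used to build it than on new ones? We ask this of the rule studied by Gong (1982), which screens $p$ variables one at a time and applies forward logistic regression to the survivors. The answer can be no, even when the logistic model is correct.

For well-conditioned normal covariates with bounded signal and at least one strong variable, and for $p\to\infty$, $p/n\to0$, we find the term of order $\sqrt{p/n}$ in the excess error. This term is produced by the screen. If $p(\log p)^2/n\to0$, every such model has a close neighbor in which the term has the opposite sign. In an explicit example the excess error is about $-0.13\sqrt{p/n}$, the most negative order possible, and the bootstrap recovers 69 percent of it. If also $p=o(\sqrt n/\log n)$, then in this example cross-validation and the jackknife recover none of it, with probability tending to one. Finally, with heavy tails and very many variables, the rule can be wrong on nearly all training patients and right on nearly all new ones.

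**Key Words:** Apparent error, optimism, screening, suppressor variables, forward logistic regression, bootstrap, jackknife, cross-validation.

## I. Introduction

Suppose that $p$ measurements were taken on each of $n$ patients, and that we know which patients died. A common way to build a prediction rule is to test each measurement by itself, discard those that are not significant, and give the rest to a stepwise logistic regression. Gong (1982, 1986) took this procedure from a study of chronic hepatitis, and we follow her in calling it Gregory's rule. Its apparent error is the fraction of the $n$ patients that it misclassifies. Its true error is the chance that it misclassifies the next one. The excess error is the second minus the first. Gong compared three estimates of the excess error, on the understanding that the apparent error is too small. We ask whether it is.

The two stages of the rule look at different things. The screen admits a variable for its marginal association with the outcome, and the regression uses it for its partial association. Take a variable whose partial effect is positive but whose marginal effect is slightly negative, so that it passes the screen about half of the time. It passes in the samples where its correlation with the outcome is lower than usual. In those samples the variable, used with its positive coefficient, helps less than it will help on new patients. The screen therefore selects against the training sample. We will see that this can outweigh all of the overfitting in the second stage.

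Efron (1983, 1986) is the basic reference on the bias of the apparent error. His approximation for a fixed logistic model is positive and of order $p/n$. For a rule that minimizes the loss being reported, the expected excess error cannot be negative; see Luo and Zhu (2025) for a recent account. Selection is known to add optimism (Ambroise and McLachlan 2002), sometimes much more than a count of parameters suggests (Janson, Fithian and Hastie 2015; Tibshirani 2015).

The closest work is that of Tibshirani (2015) and Mikkelsen and Hansen (2018). For normal responses and squared error, they express the cost of selection through the jumps of the fit at selection boundaries, and our leading term is a jump term of this kind. Mikkelsen and Hansen note that individual jumps of the refitted lasso can contribute negatively, although the total was positive in their simulations. Tibshirani and Rosset (2019) ask whether the additional optimism due to tuning can be negative, which is a different question from the sign of the whole. Sun, Shook and Kay (1996) warn that a marginal screen can discard useful confounded variables. We know of no earlier result showing that a screen can make the apparent error pessimistic.

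Chapter II gives the definitions. In Chapter III we find the leading term of the excess error in correctly specified models with well-conditioned normal covariates, when $p\to\infty$ and $p/n\to0$. Chapter IV shows that this term takes both signs, that its order cannot be exceeded, and that two variables already suffice for pessimism. In Chapter V we compare Gong's three estimates in a pessimistic example. Chapter VI drops normality and closes with some remarks.

## II. Definitions

Let $(t_1,y_1),\dots,(t_n,y_n)$ be iid from $F$, with $t_i\in\mathbb R^p$ and $y_i=\pm1$. A generic patient is $(t,y)$, the $j$th covariate is $t(j)$, and $\tilde t=(1,t)$. We write $Gf$ for the mean of $f$ under a distribution $G$. The empirical distributions of the sample, of a bootstrap sample, and of the sample without patient $i$ are $\hat F$, $\hat F^*$ and $\hat F^{(i)}$.

For $\gamma\in\mathbb R^{p+1}$, let $Q_\gamma(t,y)$ be the indicator that the rule "predict $+1$ if $\tilde t'\gamma\ge0$" is wrong. For $b\in\mathbb R^p$, put $Q_b=Q_{(0,b)}$. Let
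$$\theta(z)=\frac1{1+\exp(-z)},\qquad L_G(\gamma)=-G\log\theta(y\tilde t'\gamma).$$
Gregory's rule, with $c=1.96$, is as follows.

(A) Compute the marginal score statistics $T_j=\sqrt n\,\widehat{\mathrm{corr}}(t(j),y)$, and retain $\hat S=\{j:|T_j|>c\}$.

(B) Start from the model with only a constant. Given a model $M\subset\hat S$ with maximum likelihood estimate $\hat\gamma^M$, compute Rao's statistic $\sqrt{n/I_j}\,|\partial_jL_{\hat F}(\hat\gamma^M)|$ for each $j\in\hat S\setminus M$. Here $I_j\le\frac14\hat F\,t(j)^2$ is the efficient information per patient. Add the variable with the largest statistic if that statistic exceeds $c$, and otherwise stop.

(C) Predict with the maximum likelihood estimate $\hat\gamma$ of the final model.

Gong does not name the test in (A), and we take it to be the same score test as in (B). Ties go to the smallest index. A variable with zero information is not significant. If an estimate fails to exist, any linear rule may be used.

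The excess error is $R=(F-\hat F)Q_{\hat\gamma}$, and $r=ER$. Let $\hat\gamma^*$ and $\hat\gamma^{(i)}$ come from repeating (A)–(C) on $\hat F^*$ and $\hat F^{(i)}$. The three estimates are
$$\hat r_{\rm boot}=E(R^*\mid\hat F),\qquad R^*=(\hat F-\hat F^*)Q_{\hat\gamma^*},$$
$$\hat r_{\rm cross}=\frac1n\sum_i\{Q_{\hat\gamma^{(i)}}(t_i,y_i)-\hat FQ_{\hat\gamma}\},\qquad
\hat r_{\rm jack}=\frac1n\sum_i\{Q_{\hat\gamma^{(i)}}(t_i,y_i)-\hat FQ_{\hat\gamma^{(i)}}\}.$$

We use one result on empirical processes (Massart and Nédélec 2006, Appendix). Let $\mathcal C$ be a class of sets of Vapnik–Chervonenkis dimension at most $V$, let $P$ be any distribution, and let $0<\delta\le1$. Then
$$E\sup_{A\in\mathcal C,\ P(A)\le\delta}|\hat P(A)-P(A)|\le C\sqrt{\delta\log(2/\delta)\,V/n}\tag{2.1}$$
whenever $n\delta\ge CV\log(2/\delta)$, with $C$ an absolute constant. For $\delta=1$ the proviso is unnecessary.

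From now on $\mathcal C$ consists of the Boolean combinations of four half-spaces in $(t,y)$, so that $V\le Cp$. Put
$$\epsilon=\sqrt{p/n}.$$
By (2.1) and the bounded differences inequality, every $F$ satisfies
$$ER^4\le C\epsilon^4,\qquad E(R^*)^4\le C\epsilon^4,\qquad |r|\le C\epsilon.\tag{2.2}$$

**Regularity Conditions.** We have $t\sim N_p(0,\Sigma)$ and $P(y=1\mid t)=\theta(t'\beta)$. For a constant $K\geq 1$, the matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$, and $\beta'\Sigma\beta\le K$. At least one variable is *strong*, meaning that $|(\Sigma\beta)_j|\ge1/K$.

Gong's simulation models are of this form. Through Chapter V, limits are taken along arbitrary sequences $(n,p,F)$ that satisfy these conditions with $K$ fixed and $p/n\to0$. The letter $C$ denotes constants depending only on $K$.

## III. The Leading Term of the Excess Error

Write $\|b\|_\Sigma^2=b'\Sigma b$, and put
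$$s=t'\beta,\qquad\sigma=\|\beta\|_\Sigma,\qquad\kappa=2E\theta'(s),\qquad e=\Sigma\beta/\sigma.$$
Both $\sigma$ and $\kappa$ lie in $[1/C,C]$, and $\|e\|\le C$. Decompose the signed covariate vector as
$$x=yt=we+x^\perp,\qquad w=ys/\sigma.$$
Then $x^\perp\sim N(0,\Sigma-ee')$ is independent of $w$, and $w$ has density $2\phi(w)\theta(\sigma w)$. Since $|Ew|\le\sqrt{2/\pi}$, the variance $v^2$ of $w$ is at least $1-2/\pi$. Stein's identity gives $Ex=\kappa\Sigma\beta$. Define
$$m=\sqrt n\,\kappa\Sigma\beta,\qquad\Gamma=\mathrm{Cov}(x)=\Sigma-(1-v^2)ee'.$$
Note that $v^2\Sigma\preceq\Gamma\preceq\Sigma$.

For a set $M$ of variables, let $b^M$ be the coefficient vector of the linear regression of $s$ on those variables. Thus $b^M$ is supported on $M$, and $(\Sigma b^M)_j=(\Sigma\beta)_j$ for $j\in M$. If $M$ contains a strong variable, then $\|b^M\|_\Sigma\ge1/K$. For $z\in\mathbb R^p$, put
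$$S(z)=\{j:|z_j|>c\},\qquad u(z)=b^{S(z)}/\|b^{S(z)}\|_\Sigma,$$
with $u(z)=\beta/\sigma$ if the denominator vanishes.

The main idea is this. The screening statistics are roughly $m+\zeta$ with $\zeta\sim N(0,\Gamma)$. Whatever path forward selection takes, it ends near the direction $u=u(m+\zeta)$. Given $\zeta$, the training margins $x_i'u$ look like new margins shifted by $\zeta'u/\sqrt n$. The density of a margin at zero is always $1/\sqrt{2\pi}$, and this converts the shift into a difference of error rates.

Six lemmas make this precise. The first four are proved in the Appendix.

**Lemma 1.** *The minimizer of $L_F$ over model $M$ is $\gamma^M=(0,k_Mb^M)$, where $1/C\le k_M\le1$.*

**Lemma 2.** *Let $G$ range over $\hat F,\hat F^*,\hat F^{(1)},\dots,\hat F^{(n)}$. There is a $\lambda\ge1/C$ such that, with probability tending to one, all maximum likelihood estimates exist and every $L_G$ is $\lambda$-strongly convex on $\|\gamma\|\le K+1$. If step (B) is run on $G$ with any set $S$ of candidates, its output is within $O_P(\epsilon)$ of $\gamma^S$, uniformly in $G$ and $S$.*

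**Lemma 3.** *Let $G$ be $\hat F$ or $\hat F^*$. If $\delta_n\to0$, then $(G-F)(A)=o_P(\epsilon)$ uniformly over $A\in\mathcal C$ with $F(A)\le\delta_n$. Consequently, if random $\gamma$ and $b$ satisfy $\|\gamma-(0,b)\|=o_P(1)$, and $\|b\|\ge1/C$ with probability tending to one, then $(G-F)(Q_\gamma-Q_b)=o_P(\epsilon)$.*

**Lemma 4.** *Let $Z=m+\tau\zeta$, with $\zeta\sim N(0,\Gamma)$ and $\tau\ge1$, and let $\delta_n\to0$. Suppose that, with probability tending to one, a random set $S'$ differs from $S(Z)$ only within $J=\{j:||Z_j|-c|\le\delta_n\}$. Then $\|b^{S'}-b^{S(Z)}\|=o_P(1)$.*

We now treat the original and bootstrap samples together. Let $G$ give weight $N_i/n$ to patient $i$. Either $N_i\equiv1$ and $\tau=1$, or $N$ is the multinomial vector of bootstrap counts and $\tau=\sqrt2$. Bars denote means under $G$. In both cases $N$ is independent of the data, and
$$\nu=\frac1n\sum N_i^2=\tau^2+O_P(n^{-1/2}),\qquad\frac1n\sum N_i^3=O_P(1).$$
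Also $\max N_i\le\log n$ with probability tending to one. Let $\mathcal G$ be the $\sigma$-field generated by $N$, $w_1,\dots,w_n$ and $\bar x^\perp$.

**Lemma 5.** *There is a $\mathcal G$-measurable $\zeta\sim N(0,\Gamma)$ such that*
$$\|\sqrt{n/\nu}\,\bar x^\perp-\zeta\|=O_P(1),\qquad\|b^{\hat S}-b^{S(m+\tau\zeta)}\|=o_P(1),$$
*where $\hat S$ is the set retained when $G$ is screened.*

**Proof.** Let $U=\sqrt{n/\nu}\,(\bar w-Ew)/v$, and let $H_N$ be its distribution function given $N$. Then $\xi=\Phi^{-1}(H_N(U))$ is standard normal given $N$. The Berry–Esseen theorem gives $\sup|H_N-\Phi|=o_P(1)$, so $U-\xi=o_P(1)$. Define
$$\zeta=\sqrt{n/\nu}\,\bar x^\perp+v\xi e.$$
Given $N$, the two terms are independent and normal, so $\zeta\sim N(0,\Gamma)$. The first assertion follows. Moreover,
$$\sqrt n\,\bar x=m+\sqrt\nu\,\zeta+\sqrt\nu\,v(U-\xi)e.$$
Since $\max_j|\zeta_j|=O_P(\sqrt{\log n})$, every coordinate of $\sqrt n\,\bar x$ is within a common $o_P(1)$ of the corresponding coordinate of $Z=m+\tau\zeta$.

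With $\hat\sigma_j^2$ the variance of $t(j)$ under $G$, the screening statistic is
$$T_j=\frac{\sqrt n\,(\bar x_j-\bar y\,\bar t(j))}{\hat\sigma_j\sqrt{1-\bar y^2}}.\tag{3.1}$$
Here $\bar y=O_P(n^{-1/2})$. Normal tail bounds and Bernstein's inequality, applied given $N$, show that $\max_j|\bar t(j)|$ and $\max_j|\hat\sigma_j-1|$ are $o_P(1)$. Hence $T_j=(Z_j+o_P(1))(1+o_P(1))$ uniformly in $j$. Lemma 4 applies with a sequence $\delta_n$ that tends to zero slowly enough. ∎

**Lemma 6.** *Let $p\to\infty$, take $\zeta$ from Lemma 5, and put $u=u(m+\tau\zeta)$. Then*
$$(F-G)Q_u=\frac{\tau\,\zeta'u}{\sqrt{2\pi n}}+o_P(\epsilon),\qquad(F-\hat F)Q_u=\frac{\zeta'u}{\tau\sqrt{2\pi n}}+o_P(\epsilon).$$

**Proof.** Put $\alpha=e'u\in[-1,1]$ and $\alpha^\perp=\sqrt{1-\alpha^2}$. Given $N$, the residuals $x_i^\perp-N_i\bar x^\perp/\nu$ are normal and independent of $\bar x^\perp$ and of the $w_i$. Given $\mathcal G$, the margins $x_i'u$ therefore have the same joint law as
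$$\alpha w_i+\alpha^\perp g_i+N_i\Delta,\qquad\Delta=(u'\bar x^\perp-\alpha^\perp\bar g)/\nu,$$
where the $g_i$ are standard normal and independent of each other and of $\mathcal G$. Since $FQ_u$ and $\zeta'u$ are $\mathcal G$-measurable, we may work with this representation. By Lemma 5,
$$\Delta=\frac{\zeta'u}{\sqrt{\nu n}}+O_P(n^{-1/2})=O_P(\epsilon).\tag{3.2}$$

Let $H_\alpha$ be the distribution function of $\alpha w+\alpha^\perp g$, so that $FQ_u=H_\alpha(0)$. Consider the $n_k$ patients with $N_i=k$. Let $D_k$ be the supremum, over $\alpha$ and $z$, of the absolute difference between $n_kH_\alpha(z)$ and the number of these patients with $\alpha w_i+\alpha^\perp g_i<z$. Only half-planes in two dimensions are involved, so (2.1) gives $E(D_k\mid N)\le C\sqrt{n_k}$. The same is true with $\le$ in place of $<$, so ties do not matter.

Because $En_k\le n/k!$, we have $n^{-1}\sum_k(1+k)D_k=O_P(n^{-1/2})$. Thus, for $a_i\equiv1$ and for $a_i=N_i$,
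$$\frac1n\sum_ia_iQ_u(t_i,y_i)=\frac1n\sum_ia_iH_\alpha(-N_i\Delta)+O_P(n^{-1/2}).$$

The density of $H_\alpha$ at $z$ is $2\phi(z)\,E\theta(\sigma\alpha z+\sigma\alpha^\perp g)$. It equals $1/\sqrt{2\pi}$ at $z=0$, by the symmetry of $g$, and its Lipschitz constant is at most $C$. The right side above is therefore
$$H_\alpha(0)-\frac{\Delta}{\sqrt{2\pi}}\cdot\frac1n\sum_ia_iN_i+O_P(\epsilon^2+n^{-1/2}).$$
The average of $a_iN_i$ is $1$ in the first case and $\nu$ in the second. Substitute (3.2), and note that $\epsilon^2+n^{-1/2}=o(\epsilon)$. ∎

**Proposition 1.** *Under the Regularity Conditions, let $p\to\infty$ and $p/n\to0$. There are vectors $\zeta$ and $\zeta^*$, each distributed as $N(0,\Gamma)$, such that*
$$R=\frac{\zeta'u(m+\zeta)}{\sqrt{2\pi n}}+o(\epsilon),\qquad R^*=\frac{\zeta^{*\prime}u(m+\sqrt2\,\zeta^*)}{\sqrt{4\pi n}}+o(\epsilon).$$
*The remainders are $o(\epsilon)$ in root mean square.*

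**Proof of Proposition 1.** By Lemmas 1, 2 and 5, the coefficient vector fitted to $G$ is within $o_P(1)$ of $(0,k_{\hat S}b^{S(m+\tau\zeta)})$. With probability tending to one, $S(m+\tau\zeta)$ contains a strong variable. This vector is then a positive multiple of $(0,u)$, with norm at least $1/C$. Lemma 3 lets us replace the fitted rule by $Q_u$ in $R$ and in $R^*$.

The first expansion is now Lemma 6 with $\tau=1$. For the second, take $\tau=\sqrt2$, subtract the two formulas in Lemma 6, and use $\tau-1/\tau=1/\sqrt2$.

This gives remainders that are $o_P(\epsilon)$. Their fourth moments are $O(\epsilon^4)$, by (2.2) and $|\zeta'u|\le C\|\zeta\|$. So they are $o(\epsilon)$ in root mean square. ∎

Both the screen and the correlations are needed for this term to appear.

**Corollary 1.** *In the setting of Proposition 1, $r=o(\epsilon)$ if step (A) is omitted, and also if $\Sigma$ is the identity.*

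**Proof.** Without (A), Lemmas 2 and 3 give $R=(F-\hat F)Q_\beta+o_P(\epsilon)=o_P(\epsilon)$.

If $\Sigma$ is the identity, then
$$E\|\beta-b^{S(m+\zeta)}\|^2=\sum_j\frac{m_j^2}{\kappa^2n}P(|m_j+\zeta_j|\le c)\le C\epsilon^2.$$
Hence $u=\beta/\sigma+o_P(1)$, so $\zeta'u=o_P(\sqrt p)$, and again $R=o_P(\epsilon)$. In both cases (2.2) allows us to take expectations. ∎

## IV. The Sign of the Excess Error

The screen is two-sided, and it cannot tell a weak positive association from a weak negative one. This gives the leading term a symmetry. We will use the fact that, if $\zeta^\circ\sim N(0,\Sigma)$, then
$$\zeta=\zeta^\circ-(1-v)\,\frac{\beta'\zeta^\circ}{\sigma}\,e\sim N(0,\Gamma).\tag{4.1}$$

**Proposition 2.** *Under the Regularity Conditions, let $p\to\infty$ and $p(\log p)^2/n\to0$. For every sequence of models $(\Sigma,\beta)$ there is a sequence $(\Sigma,\check\beta)$ with $\|\check\beta-\beta\|\to0$ and*
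$$r(\Sigma,\check\beta)=-r(\Sigma,\beta)+o(\epsilon).$$

**Proof of Proposition 2.** Call $j$ weak if $|m_j|\le A=4\sqrt{\log p}$. Define $\Sigma\check\beta$ by reversing the signs of the weak coordinates of $\Sigma\beta$, and mark all quantities of the new model with a check. Then $\|\check\beta-\beta\|\le CA\epsilon\to0$. Strong variables are eventually not weak, so the new model satisfies the Regularity Conditions with $K+1$.

Since $\kappa$ is a Lipschitz function of $\sigma$, we have $\check\kappa/\kappa=1+O(A\epsilon)$. For weak $j$ it follows that
$$\check m_j=-m_j+O(A^2\epsilon)=-m_j+o(1),$$
uniformly in $j$. For all other $j$, $|\check m_j|\ge(1-o(1))A$.

Build $\zeta$ from $\zeta^\circ$, and $\check\zeta$ from $-\zeta^\circ$, by (4.1). The quantities $v$, $\beta/\sigma$ and $e$ differ between the two models by $o(1)$ in norm, so $\|\zeta+\check\zeta\|=o_P(1)$. For weak $j$ we get $|\check m_j+\check\zeta_j|=|m_j+\zeta_j|+o_P(1)$ uniformly. All other variables belong to both $S=S(m+\zeta)$ and $\check S=S(\check m+\check\zeta)$ with probability tending to one, because $P(\max_j|\zeta_j|>2\sqrt{\log p})\to0$.

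Lemma 4 now gives $\|b^{\check S}-b^S\|=o_P(1)$. Regression is a contraction, so $\|\check b^{\check S}-b^{\check S}\|_\Sigma\le\|\check\beta-\beta\|_\Sigma\to0$. Therefore $\|\check u-u\|=o_P(1)$, and
$$\check\zeta'\check u=-\zeta'u+o_P(\sqrt p).$$
After division by $\sqrt p$, both sides have bounded second moments. Take expectations and apply Proposition 1. ∎

So any optimism of order $\epsilon$ is matched by equal pessimism in a nearby model with the same covariates. It remains to see that the leading term can be nonzero.

**Example.** Put $p_1=p-1$, and let $z_1,\dots,z_p$ be independent standard normal variables. For a real number $\mu$, define
$$t(1)=z_1,\qquad t(j)=\frac{z_j-az_1}{\sqrt{1+a^2}}\quad(j\ge2),\qquad s=\frac1{\sqrt2}\Big(z_1+\frac1{\sqrt{p_1}}\sum_{j\ge2}z_j\Big),$$
where
$$a=\frac1{\sqrt{p_1}}-\frac{\sqrt2\,\mu}{\kappa\sqrt n}.$$
Here $\sigma=1$, so $\kappa$ is an absolute constant.

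Let $p\to\infty$ and $p/n\to0$. Then $a\sqrt{p_1}\to1$, and the eigenvalues of $\Sigma$ tend to $1$ and $(3\pm\sqrt5)/2$. Variable 1 is strong, and the Regularity Conditions eventually hold with $K=3$. Every true coefficient is positive, and every pairwise correlation tends to zero. For $j\ge2$ we have $m_j=\mu/\sqrt{1+a^2}$. Thus $\mu$ is the limiting mean of the screening statistics of these variables, and $\mu<0$ puts their marginal and partial effects in opposition.

Define
$$\psi_\tau(\mu)=\frac{\phi\big(\frac{c-\mu}\tau\big)-\phi\big(\frac{c+\mu}\tau\big)}{\sqrt{1+\Phi\big(\frac{\mu-c}\tau\big)+\Phi\big(\frac{-\mu-c}\tau\big)}},$$
which has the sign of $\mu$.

**Proposition 3.** *In the Example, let $p\to\infty$ and $p/n\to0$. Then, in mean square,*
$$\frac R\epsilon\to\frac{\psi_1(\mu)}{\sqrt{2\pi}},\qquad\frac{\hat r_{\rm boot}}\epsilon\to\frac{\psi_{\sqrt2}(\mu)}{\sqrt{4\pi}}.$$
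*The same holds if the Example is built with a sequence $\mu_n\to\mu$. In particular, for $\mu<0$ the apparent error exceeds the true error with probability tending to one.*

**Proof of Proposition 3.** Build $\zeta^\circ$ from independent standard normal variables $\xi_1,\dots,\xi_p$ in the same way that $t$ is built from the $z_j$, and define $\zeta$ by (4.1). Since $e_j=O(n^{-1/2})$ for $j\ge2$, we have $\zeta_j=\xi_j+o_P(1)$ uniformly over $j\ge2$.

With probability tending to one, $S(m+\tau\zeta)=\{1\}\cup S_1$ for some $S_1\subset\{2,\dots,p\}$. Regressing $s$ on these variables simply deletes the terms $z_j$ with $j\notin\{1\}\cup S_1$. Hence
$$\zeta'u=\frac{\xi_1+p_1^{-1/2}\sum_{j\in S_1}\xi_j}{\sqrt{1+|S_1|/p_1}}+O_P(1).$$

The set $S_1$ differs from $\{j\ge2:|\mu+\tau\xi_j|>c\}$ in only $o_P(p)$ indices, at which the $\xi_j$ are bounded. By the law of large numbers,
$$\frac{|S_1|}{p_1}\to P(|\mu+\tau\xi_1|>c),\qquad\frac1{p_1}\sum_{j\in S_1}\xi_j\to E(\xi_1;\,|\mu+\tau\xi_1|>c).$$
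The second limit is the numerator of $\psi_\tau(\mu)$. So $\zeta'u/\sqrt p\to\psi_\tau(\mu)$ in probability, and by the fourth moment bound also in mean square. Proposition 1 gives the limits of $R/\epsilon$ and $R^*/\epsilon$. Conditional expectation carries the second of these over to $\hat r_{\rm boot}/\epsilon$. ∎

At $\mu=-c$ the two limits are $-0.1299$ and $-0.0898$, to four decimals.

**Corollary 2.** *There are $p_0$ and $\delta_0>0$ such that, whenever $p_0\le p\le\delta_0n$, the Example satisfies*
$$r\le-\tfrac18\sqrt{p/n}\quad\text{for }\mu=-c,\qquad r\ge\tfrac18\sqrt{p/n}\quad\text{for }\mu=c.$$

**Proof.** Otherwise there would be a sequence of exceptions with $p\to\infty$ and $p/n\to0$, contrary to Proposition 3. ∎

By (2.2), no distribution can exceed this order in either direction. Taking $p=\lfloor\delta_0n\rfloor$ gives an expected excess error that stays below a negative constant as $n\to\infty$.

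Large $p$ makes the pessimism nearly certain, but a negative bias needs only two variables.

**Proposition 4.** *Let $p=2$, let the two normal covariates have correlation $-\rho$ with $0<\rho<1$, and let $\Sigma\beta=(1,h/\sqrt n)'$ for a fixed $h$. With $\mu=h\lim\kappa$,*
$$\sqrt n\,r\to\frac{\rho}{\sqrt{2\pi}}\{\phi(c-\mu)-\phi(c+\mu)\},$$
*which is negative when $h<0$.*

**Proof of Proposition 4.** Let $Q_1$ be the error indicator of the rule that predicts the sign of $t(1)$. Variable 1 is retained with probability tending to one. Lemmas 1–3 do not require $p\to\infty$, and they give
$$\sqrt n\,R=\sqrt n(F-\hat F)Q_1+1\{|T_2|>c\}\,W_n+o_P(1),\qquad W_n=\sqrt n(F-\hat F)(Q_\beta-Q_1).$$
The first term has mean zero.

By (3.1) and the central limit theorem, $(T_2-\mu,W_n)$ tends in law to a centered normal pair $(\xi,W)$ with $\mathrm{Var}\,\xi=1$. Since $Q_b=\{1-y\,\mathrm{sign}(t'b)\}/2$ almost surely,
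$$\mathrm{Cov}(\xi,W)=\lim\tfrac12E\big[t(2)\{\mathrm{sign}\,s-\mathrm{sign}\,t(1)\}\big]=\frac\rho{\sqrt{2\pi}}.$$
Uniform integrability follows from (2.2) and the bounded variances of the two normalized sums. Hence $\sqrt n\,r$ tends to $\mathrm{Cov}(\xi,W)\,E(\xi;\,|\mu+\xi|>c)$, which is the stated limit. ∎

## V. The Three Estimates in the Example

Proposition 3 shows that the bootstrap finds the correct sign. At $\mu=\pm c$ it recovers 69 percent of the excess error. The other two estimates delete one patient at a time, and for moderate $p$ this is too small a disturbance to reveal the screen.

**Proposition 5.** *In the Example, let $p\to\infty$ and $p\log n/\sqrt n\to0$. Then*
$$\hat r_{\rm cross}=o_P(\epsilon),\qquad\hat r_{\rm jack}=o_P(\epsilon),\qquad P(\hat r_{\rm cross}\ge0)\to1.$$
*If $\mu\ne0$, then also $E(\hat r_{\rm jack}-r)^2/r^2\to\infty$.*

**Proof of Proposition 5.** We first show that, with probability tending to one, no deletion changes the model. All $|t_i(j)|$, and all $|\sqrt n\,\bar x_j|$ with $j\ge2$, are bounded by a common $O_P(\sqrt{\log n})$. All $\bar t(j)$ and $\hat\sigma_j-1$ are bounded by a common $O_P(\sqrt{\log n/n})$. So by (3.1), the screening statistic of each variable $j\ge2$, in the full sample and in each deleted sample, is within a common $O_P(\log n/\sqrt n)$ of $\sqrt n\,\bar x_j$.

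Given the $w_i$, the variable $\sqrt n\,\bar x_j$ is normal with variance $1-e_j^2\to1$. For fixed $A$, the chance that some $|\sqrt n\,\bar x_j|$ with $j\geq2$ lies within $A\log n/\sqrt n$ of $c$ is therefore at most $CAp\log n/\sqrt n\to0$. Variable 1 passes in all the samples with probability tending to one. So all $n+1$ samples retain the same set $\hat S$.

The coefficients of the variables in $\gamma^{\hat S}$ are at least $1/(C\sqrt p)$, and $\epsilon=o(1/\sqrt p)$. By Lemma 2, each of the $n+1$ fits has nonzero coefficients for all of $\hat S$. Thus each is the maximum likelihood estimate in the model $\hat S$.

Let $\ell_i$ be the logistic loss of patient $i$, so that $nL_{\hat F}=(n-1)L_{\hat F^{(i)}}+\ell_i$. Adding the inequalities that express the optimality of $\hat\gamma$ and of $\hat\gamma^{(i)}$ gives the familiar relation $\ell_i(\hat\gamma^{(i)})\ge\ell_i(\hat\gamma)$. Deleting a patient can therefore only lower that patient's margin, and $\hat r_{\rm cross}\ge0$.

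Within the model, the gradient of $L_{\hat F}$ at $\hat\gamma^{(i)}$ has norm at most $\|\tilde t_i\|/n$. Strong convexity gives $\|\hat\gamma^{(i)}-\hat\gamma\|\le\|\tilde t_i\|/(\lambda n)$. Hence no deletion changes the prediction for any training patient outside the slab
$$B=\{|\tilde t'\hat\gamma|\le\delta\},\qquad\delta=\max_i\frac{\|\tilde t_i\|^2}{\lambda n}=O_P\Big(\frac{p+\log n}n\Big)=o_P(\epsilon).$$
It follows that $|\hat r_{\rm cross}|\le\hat F(B)$ and $|\hat r_{\rm jack}|\le2\hat F(B)$. The slope part of $\hat\gamma$ has norm at least $1/C$, so $F(B)\le C\delta$. Lemma 3 then gives $\hat F(B)=o_P(\epsilon)$.

Finally, the definition of the jackknife gives the exact identity $E\hat r_{\rm jack}=(1-1/n)\,r_{n-1}$, where $r_{n-1}$ is the expected excess error for $n-1$ patients from the same $F$. Apply Proposition 3 with $\mu_n=\mu\sqrt{1-1/n}$. If $\mu\ne0$, then $E\hat r_{\rm jack}/\epsilon$ has a nonzero limit, while $\hat r_{\rm jack}/\epsilon\to0$ in probability. No subsequence can then have bounded second moments. ∎

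Thus the jackknife owes its mean to samples of vanishing probability. Related effects are known. Davison and Hall (1992) found cross-validation to be less biased and more variable than the bootstrap for nearly equal populations. Nachum, Urbanke and Weinberger (2026) show that cross-validation can have a large mean square error even for the majority rule.

Display 1 collects the limits. It uses Gong's rescaled root mean square error, which assigns 0 to the ideal correction $r$ and 1 to no correction. Since $R-r=o(\epsilon)$ in root mean square, it makes no difference here whether errors are measured about $R$ or about $r$.

**Display 1:** Limits in the Example with $\mu=-c$, $p\to\infty$ and $p=o(\sqrt n/\log n)$.

| Correction | Limit in probability of correction$/\epsilon$ | Limit of rescaled root mean square error |
|---|---|---|
| ideal | $-0.130$ | 0 |
| bootstrap | $-0.090$ | 0.31 |
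| none | 0 | 1 |
| jackknife | 0 | $\infty$ |
| cross-validation | 0 | not determined here |

## VI. Some Remarks

If nothing is assumed about $F$ or $p$, there is no bound on the pessimism except the trivial one.

**Proposition 6.** *For every $\delta\in(0,1)$ there are $n$, $p$ and $F$ for which, with probability at least $1-\delta$, Gregory's rule has apparent error greater than $1-\delta$ and true error less than $\delta$.*

**Proof of Proposition 6.** Put $\eta=\delta/4$, and let $y=\pm1$ with equal probabilities. Independently of $y$, let $W=1$ with probability $\eta$ and $W=-\eta^2$ otherwise. Put $V=yW$.

The population logistic loss for the regression of $y$ on $(1,V)$ is strictly convex and has a minimizer, because $W$ takes both signs. The intercept is zero by symmetry, and the slope is positive because $EW>0$. We can therefore fix $n\ge100$ so that the following all hold with probability at least $1-\eta$:

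- $V$ passes the screen;
- its fitted coefficients satisfy $|\hat\gamma_0|<\eta^2\hat\gamma_1$;
- more than a fraction $1-2\eta$ of the $W_i$ are negative;
- $|\bar y|\le0.1$.

Now define the covariates. Independently for each patient and each $j$, let $t(j)=V$ with probability $\eta$. Otherwise let $t(j)=y\Lambda^U$, with a fresh $U$ uniform on $(1,2)$ and a constant $\Lambda>1$. Choose $p$ so large that, with probability at least $1-\eta$, some covariate equals $V$ on all $n$ patients. Call such a covariate a copy.

As $\Lambda\to\infty$, every other covariate is dominated by a single patient $i$. On the event above, its screening statistic therefore satisfies
$$|T_j|\to\frac{|y_i-\bar y|}{\sqrt{(1-\bar y^2)(1-1/n)}}<1.2.$$
So we can fix $\Lambda$ such that, with probability at least $1-3\eta$, all the preceding events occur and exactly the copies pass the screen.

Forward selection takes one copy, say $j$, after which the others have zero information. The resulting rule predicts the sign of $t(j)$. It is wrong on every training patient with $W_i<0$. It is right on every new patient with $t(j)=y\Lambda^U$, and such patients have probability $1-\eta$. ∎

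This construction is artificial. The Example of Chapter IV needs no heavy tails and no misspecification. It does need marginal associations about as large as their standard errors, so its distribution changes with $n$. These borderline associations are the ones for which a screen's decision is in doubt.

None of the variables in Gong's simulations has marginal and partial effects of opposite signs, and her excess errors were positive on average. We make no claim about the hepatitis data. Our constants $p_0$ and $\delta_0$ are not explicit, and at her sample sizes ordinary overfitting may well dominate. The results show that, after a marginal screen, the apparent error need not be a lower bound for the true error even on average, and a negative bootstrap correction can be the right one.

## APPENDIX

**Proof of Lemma 1.** We have $\nabla L_F(\gamma)=\frac12F[\tilde t\{2\theta(\tilde t'\gamma)-1-y\}]$. At $\gamma=(0,kb^M)$ the intercept coordinate vanishes by symmetry. By Stein's identity, coordinate $j\in M$ equals
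$$\tfrac12\{2kE\theta'(kt'b^M)-\kappa\}(\Sigma\beta)_j.$$
The function $2kE\theta'(kt'b^M)$ vanishes at $k=0$. It is at least $\kappa$ at $k=1$, because $\|b^M\|_\Sigma\le\sigma$ and $\theta'(z)$ decreases in $|z|$. So it equals $\kappa$ at some $k_M\le1$. Since $\theta'\le1/4$, we have $k_M\ge2\kappa$. Strict convexity of $L_F$ completes the proof. ∎

**Proof of Lemma 2.** *Convexity.* For a unit vector $\omega$, the variable $\tilde t'\omega$ is normal with second moment in $[1/K,K]$. Hence there are constants $a,A>0$, depending only on $K$, such that
$$F\{|\tilde t'\omega|\ge a,\ |\tilde t'\gamma|\le A\}\ge\tfrac14\qquad\text{whenever }\|\gamma\|\le K+1.$$
Apply (2.1) to $\hat F-F$, and conditionally to $\hat F^*-\hat F$. With probability tending to one, every $G$ gives every such set mass at least $1/8$. Then $\omega'\nabla^2L_G(\gamma)\,\omega\ge\lambda=a^2\theta'(A)/8$.

*Gradients.* We claim that
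$$\max_{G,M}\|\nabla L_G(\gamma^M)-\nabla L_F(\gamma^M)\|=O_P(\epsilon).\tag{A.1}$$
Fix $M$ and a unit vector $\omega$. One patient's contribution to $\omega'\nabla L$ is bounded by $|\tilde t'\omega|$, and so is sub-Gaussian. For $G=\hat F$ or $\hat F^*$, conditionally on weights with $\nu\le3$, the deviation in direction $\omega$ exceeds $z$ with probability at most $2\exp(-nz^2/C)$. A union bound over the $2^p$ models and a $\frac12$-net of at most $5^{p+1}$ unit vectors proves the claim for these two $G$.

Deleting a patient changes the deviation by a factor $n/(n-1)$ and an additive term of norm at most $C(\|\tilde t_i\|+1)/n$. This term is $O_P(\epsilon)$ uniformly, since $\max_i\|\tilde t_i\|^2\le\sum_i\|\tilde t_i\|^2=O_P(np)$. This proves (A.1).

*Existence.* Each $\gamma^M$ has norm at most $K$. By (A.1), the gradient of $L_G$ within model $M$ is $O_P(\epsilon)$ at $\gamma^M$. Once its norm is below $\lambda/2$, strong convexity places the minimizer $\hat\gamma^M$ within distance one of $\gamma^M$.

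*Stopping.* Suppose step (B) stops at $M\subset S$. At $\hat\gamma^M$, the derivatives of $L_G$ with respect to the intercept and the variables in $M$ vanish. For $j\in S\setminus M$, strong convexity gives $I_j>0$, and the stopping rule gives
$$\{\partial_jL_G(\hat\gamma^M)\}^2\le\frac{c^2\,G\,t(j)^2}{4(n-1)}.$$
Since $\max_GG\|t\|^2=O_P(p)$, the gradient within model $S$ has norm $O_P(\epsilon)$ at $\hat\gamma^M$. By (A.1), the same is true at $\gamma^S$. Both points belong to model $S$ and to the ball of radius $K+1$, so
$$\lambda\|\hat\gamma^M-\gamma^S\|^2\le\{\nabla L_G(\hat\gamma^M)-\nabla L_G(\gamma^S)\}'(\hat\gamma^M-\gamma^S)\le O_P(\epsilon)\,\|\hat\gamma^M-\gamma^S\|.\qquad∎$$

**Proof of Lemma 3.** Fix a small $\delta>0$. For $G=\hat F$, (2.1) eventually bounds the expected supremum by $C\epsilon\sqrt{\delta\log(2/\delta)}$. With probability tending to one, all the sets concerned also have $\hat F(A)\le\delta$. So the same bound applies, conditionally on the data, to $\hat F^*-\hat F$. Let $\delta\to0$.

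For the second assertion, put $\omega=\gamma-(0,b)$. The two rules can disagree only if $|t'b|\le|\tilde t'\omega|$. When $\|b\|\ge1/C$, this event has $F$-probability at most
$$F\{|t'b|\le\|\omega\|^{1/2}\}+F\{|\tilde t'\omega|>\|\omega\|^{1/2}\}\le C(\|\omega\|^{1/2}+\|\omega\|).$$
Thus $Q_\gamma-Q_b$ is the difference of the indicators of two sets in $\mathcal C$ whose probabilities are $o_P(1)$. The first assertion applies. ∎

**Proof of Lemma 4.** For a set $A$ of variables, define the partial covariance
$$d_j(A)=\big(\Sigma(\beta-b^{A\setminus\{j\}})\big)_j.$$
It does not depend on whether $j\in A$. If $j\in A$, then $b^A_j$ equals $d_j(A)$ divided by the residual variance of $t(j)$ given the other variables in $A$. That variance lies in $[1/K,1]$. Therefore
$$\sum_jd_j(A)^2\le\|b^A\|^2+\|\Sigma(\beta-b^A)\|^2\le C.\tag{A.2}$$

Let $A\subset B$. Since $\Sigma(\beta-b^B)$ vanishes on $B$ and $\Sigma(\beta-b^A)$ vanishes on $A$,
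$$\|b^B-b^A\|_\Sigma^2=\sum_{j\in B\setminus A}b_j^B\,d_j(A).$$
The Cauchy–Schwarz inequality then gives $\|b^B-b^A\|_\Sigma^2\le K\sum_{j\in B\setminus A}d_j(A)^2$. Also, $b^A$ is the closest vector to $b^B$, in the norm $\|\cdot\|_\Sigma$, among vectors supported on $A$. Comparing it with the truncation of $b^B$ to $A$ gives $\|b^B-b^A\|_\Sigma^2\le K^3\sum_{j\in B\setminus A}d_j(B)^2$.

Write $S=S(Z)$. With probability tending to one, both $S$ and $S'$ lie between $S\setminus J$ and $S\cup J$. Using Pythagoras' theorem for nested regressions, and then the two bounds just proved,
$$\|b^{S'}-b^S\|_\Sigma^2\le4\|b^{S\cup J}-b^S\|_\Sigma^2+4\|b^S-b^{S\setminus J}\|_\Sigma^2\le C\sum_{j\in J}d_j(S)^2.$$
Now $d_j(S)$ depends only on the coordinates of $Z$ other than $Z_j$. Given those coordinates, $Z_j$ is normal with variance at least $v^2/K$, so $j\in J$ has conditional probability at most $C\delta_n$. By (A.2), the last sum has expectation at most $C\delta_n\to0$. ∎
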